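# Sharp Evaluation Bounds for Finding One ε-Efficient Solution in a Region of Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference-point-based branch and bound algorithm (RBB) of Wu and Yang computes $\varepsilon$-efficient solutions in a region of interest whose size is set by a parameter $\sigma$. In this paper, the number of evaluations needed to *find* one such solution is determined in terms of the number $N$ that suffices to *verify* one. We consider $m\ge2$ objectives on the $n$-dimensional unit cube, uniform weights, $\varepsilon\le\sigma\le1$, and a known common Lipschitz bound that exceeds the true constants by a fixed margin. For $n\ge2$ and $c\log^2(2/\varepsilon)\le N\le\varepsilon^{-n}$, a new deterministic algorithm matches a lower bound for all randomized algorithms up to a constant factor. Constants depend on $n$, $m$ and the margin, and on the augmentation coefficient if it exceeds $\sigma$. The breadth-first core of RBB can need of the order of $N(\sigma/\varepsilon)^n$ evaluations, whereas $O(N(\sigma/\varepsilon)^{n/2})$ always suffice. In contrast to the single-objective case, the overhead cannot be removed: problems verifiable with $O(\log(2/\varepsilon))$ evaluations can require $\Omega((\sigma/\varepsilon)^{nd/(n+d)})$, where $d=\min\{m-1,n\}$.

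**Keywords** Multiobjective optimization · Branch and bound algorithm · Reference point · Oracle complexity · Certificate

**Mathematics Subject Classification** 90C26 · 90C29 · 90C60

## 1 Introduction

A problem with conflicting objectives usually has many Pareto solutions, of which the decision maker finally adopts one. Preference information, such as a reference point, narrows the choice to a region of interest. When every evaluation is expensive, it is natural to ask how much work is needed to deliver a solution from this region together with a guarantee that it cannot be substantially improved.

Branch and bound algorithms provide such guarantees. Fernández and Tóth [6] and Niebling and Eichfelder [11] approximate the whole Pareto set. Wu and Yang [15] propose RBB, whose discarding test removes a box when its achievement value is worse than the best known one by more than $\sigma$. Their analysis bounds the number of breadth-first iterations and concludes that the output is $\varepsilon$-efficient. They later treat properly Pareto optimal solutions and general ordering cones [16, 17]. Žilinskas [19] studies worst-case optimal methods for Lipschitz objectives, and Al-Dujaili and Suresh [1] give finite-time upper bounds for a fixed Tchebycheff scalarization.

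The worst case over all Lipschitz problems says little about RBB, because a constant objective already forces a full grid. A finer benchmark is the size of a smallest *certificate*, that is, the number of evaluations used by the best correct algorithm for the problem at hand. For one objective this benchmark is well understood. Hansen, Jaumard and Lu [8] treat one variable, and Bachoc, Cesari and Gerchinovitz [2] treat any dimension up to a logarithmic factor. Zhao [18] removes that factor. Thus, if the Lipschitz bound has a fixed margin, a single branch and bound algorithm is within a constant factor of the smallest certificate on every problem. These are the results closest to ours.

With several objectives there are many correct answers, and they can differ greatly in how hard they are to verify. Degenne and Koolen [4] and Kone, Kaufmann and Richert [9] study this effect for finitely many noisy alternatives. Daskalakis, Diakonikolas and Yannakakis [3] compare algorithms with the best certificate in the approximation of convex Pareto curves. To our knowledge, the corresponding question for one efficient solution of a Lipschitz problem has not been answered.

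In this paper we answer it for box constraints, uniform weights and a common Lipschitz bound with a fixed margin. Let $\rho$ be the augmentation coefficient of the achievement function, and put $k=m-1$ and $\beta=\max\{\rho,\sigma\}$. For $N\ge1$ define $Q(N)=N\,R(N)$, where

$$
R(N)=\min\Big\{\Big(\frac{\beta}{\varepsilon^{k}}\Big)^{\frac n{n+k}},\ \Big(\frac{N\sigma^k}{\varepsilon^{k}}\Big)^{\frac n{n+k}},\ \Big(\frac{\sigma}{\varepsilon}\Big)^{\frac n2},\ \frac1{\sqrt{N\varepsilon^n}}\Big\}. \tag{1.1}
$$

We prove that the optimal number of evaluations, over problems with a certificate of size at most $N$, is of order $Q(N)$. This holds for $n\ge2$ and $c\log^2(2/\varepsilon)\le N\le\varepsilon^{-n}$, with constants independent of $\rho$ when $\rho\le\sigma$. For the breadth-first core of RBB the corresponding order is

$$
Q_0(N)=\min\{N(\sigma/\varepsilon)^n,\ \varepsilon^{-n}\}. \tag{1.2}
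$$

We always have $Q(N)\le\sqrt{NQ_0(N)}$, with equality if $m>n$. For two objectives, $\rho\le\sigma$ and $N\le\sigma^{-n}$, the factor $(\sigma/\varepsilon)^n$ can be reduced to $(\sigma/\varepsilon)^{n/(n+1)}$ and no further. These gains concern the search for one solution. We also show that the core of RBB is optimal up to a constant if the whole region must be covered to precision $\varepsilon$.

Section 2 fixes the model. Section 3 describes the new algorithm, and Section 4 bounds its cost. The lower bounds and the comparison with RBB are in Section 5.

## 2 Basics of certified multiobjective optimization

We consider

$$
\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \Omega=[0,1]^n,\quad m\ge2. \tag{2.1}
$$

The Euclidean norm is scaled so that $\Omega$ has diameter one: $\|x\|=(\frac1n\sum_i x_i^2)^{1/2}$. Hence $\|x\|\le\|x\|_\infty\le\sqrt n\|x\|$. Distances to a set in these two norms are written $\operatorname{dist}$ and $\operatorname{dist}_\infty$.

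Let $\mathcal F_L$ be the class of maps whose components are $L$-Lipschitz for $\|\cdot\|$. The known Lipschitz bound is $1$. As in [2, 18], costs are measured on problems for which this bound has a margin, namely on $\mathcal F_\theta$ for a fixed $\theta\in(0,1)$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n,m,\theta$. Logarithms are to base 2.

We write $z\leqq z'$ for the componentwise order, $z\le z'$ if in addition $z\ne z'$, and $z<z'$ if all inequalities are strict. Let $e=(1,\dots,1)^T$. A point $\bar x$ is *$\varepsilon$-efficient* if no $x\in\Omega$ has $F(x)\le F(\bar x)-\varepsilon e$. For $\varepsilon=0$ it is a *Pareto solution*.

Translate the reference point to the origin. With uniform weights, Wierzbicki's augmented achievement function [14] is a positive multiple of

$$
s(z)=\frac{\max_i z_i+\rho\sum_i z_i}{1+m\rho},\qquad 0\le\rho\le1 .
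$$

Put $s^*=\min_\Omega s\circ F$. Throughout, $0<\varepsilon\le\sigma\le1$.

**Definition 1.** A point $\bar x$ is an *$(\varepsilon,\sigma)$-solution* if it is $\varepsilon$-efficient and $s(F(\bar x))\le s^*+\sigma$. A finite set $S\subset\Omega$ is a *certificate* for $F$ if some $\bar x\in S$ is an $(\varepsilon,\sigma)$-solution for every $G\in\mathcal F_1$ that agrees with $F$ on $S$. The least size of a certificate is $C(F)$.

For $\sigma=1$ the preference constraint is void. Algorithms access $F$ only through evaluations, and they evaluate the point they return. Only evaluations are counted. A deterministic algorithm that is correct on $\mathcal F_1$ must evaluate a certificate. Conversely, one tailored to $F$ needs only $C(F)$ evaluations on $F$.

A function $\gamma:\mathbb R^m\to\mathbb R$ is called *topical* if it is nondecreasing for $\leqq$ and $\gamma(z+te)=\gamma(z)+t$. Examples are $s$ and, for $y\in\mathbb R^m$,

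$$
\gamma_y(z)=\min\big\{\max_i(z_i-y_i)+\varepsilon,\ \ s(z)-s(y)+\sigma\big\}. \tag{2.2}
$$

A *box of level $j\ge0$* is a closed dyadic cube $B\subset\Omega$ of side $2^{-j}$. It has midpoint $x_B$, radius $\tau(B)=2^{-j-1}$ and $2^n$ children. For $t\in(0,1]$, let $j(t)$ be the level whose radius lies in $[t/2,t)$. We use the same lower bound as [15],

$$
l(B)=F(x_B)-\tau(B)e .
$$

If $F\in\mathcal F_1$, then $l(B)\leqq F(x)$ on $B$. Moreover $l(B)\leqq l(B')$ for every child $B'$, because $\|x_B-x_{B'}\|=\tau(B')=\tau(B)/2$.

Finally, we rewrite (1.1). Put

$$
\Psi_N(t)=\min\Big\{\frac{\beta}{t^k},\ N\Big(\frac\sigma t\Big)^k,\ \Big(\frac\sigma t\Big)^n,\ \frac1{Nt^n}\Big\},\qquad h_N=\varepsilon R(N)^{1/n}.
$$

Equating each of the four decreasing terms with $(t/\varepsilon)^n$ shows that $h_N$ is the unique root of $\Psi_N(t)=(t/\varepsilon)^n$. Thus

$$
\Psi_N(h_N)=(h_N/\varepsilon)^n=R(N). \tag{2.3}
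$$

For $1\le N\le\varepsilon^{-n}$ we have $\varepsilon\le h_N\le\sqrt{\sigma\varepsilon}\le\sigma$. Also $Q(\varepsilon^{-n})=\varepsilon^{-n}$, and

$$
t^{1/2}Q(N)\le Q(tN)\le t^2Q(N)\qquad(t\ge1). \tag{2.4}
$$

## 3 Branch and bound with trial reference points

The algorithm looks for a solution that is cheap to verify. It tries auxiliary reference points at a precision between $\varepsilon$ and $\sigma$, and it refines only one of them to precision $\varepsilon$.

### 3.1 Test for a trial reference point

For $z\in\mathbb R^m$ and $a\in\mathbb R$, define

$$
\mathcal T_j(z)=\{B\text{ of level}\le j:\ l(B)\leqq z\},\qquad
\mathcal S_j(a)=\{B\text{ of level}\le j:\ s(l(B))\le a\}.
$$

Both families are closed under taking parents. They can therefore be listed from the root, evaluating only the midpoints of $\Omega$ and of the children of members. All values are stored, so no point is evaluated twice.

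**Test with budget $K$ at level $j$.** List $\mathcal T_j(z)$, and stop early if $K+1$ members are found. Call $z$ *cheap* if $|\mathcal T_j(z)|\le K$. Call it *refuted* if it is cheap and $\mathcal T_j(z)$ has no member of level $j$.

If $F(x)\leqq z$ for some $x$, then $z$ is not refuted. The next lemma turns an attained reference point into an $\varepsilon$-efficient solution.

**Lemma 1.** Let $F\in\mathcal F_1$, $u=F(x)$ and $\varphi=\max_i(f_i-u_i)$. Let $\hat x$ minimize $\varphi$ over $x$ and the midpoints of the members of $\mathcal T_{j(\varepsilon)}(u)$. Then $\hat x$ is $\varepsilon$-efficient and $F(\hat x)\leqq u$.

*Proof.* Since $\varphi(\hat x)\le\varphi(x)=0$, we have $F(\hat x)\leqq u$. A minimizer $x^*$ of $\varphi$ on $\Omega$ also satisfies $F(x^*)\leqq u$, so a box of level $j(\varepsilon)$ containing it belongs to $\mathcal T_{j(\varepsilon)}(u)$. Hence $\varphi(\hat x)<\varphi(x^*)+\varepsilon$. A point $x'$ with $F(x')\leqq F(\hat x)-\varepsilon e$ would have $\varphi(x')<\varphi(x^*)$, which is impossible. ∎

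### 3.2 The complete algorithm

Step 1 below is the classical best-first search in the manner of Piyavskii [13]. The use of a grid in objective space, and the counting of its incomparable points, follow Papadimitriou and Yannakakis [12].

**Algorithm 1.** For $K=1,2,4,\dots$ with $K\le\varepsilon^{-n}$, perform the following round, where $j=j(h_K)$ and $h=2^{-j-1}$.

1. Start from $\mathcal B=\{\Omega\}$. Repeatedly select a box of $\mathcal B$ with least $s(l(B))$ and replace it by its children. Stop as soon as the selected box has level $j$ or is the $(K+1)$-st one selected. For this last box $B_0$, set $\ell=s(l(B_0))$ and $\mathcal X=\{x_{B_0}\}$.
2. List $\mathcal S_{j(\sigma)}(\ell+\sigma)$, and abandon the round if $K+1$ members are found. Let $Z$ consist of all $z\in h\mathbb Z^m$ such that $s(z)\le\ell+\sigma$ and $\|z-F(x_B)\|_\infty\le2\sigma$ for some member $B$ of level $j(\sigma)$.
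3. While $Z\neq\emptyset$, test an element $z$ of $Z$ that is minimal for $\leqq$. If it is refuted, delete only $z$. Otherwise delete all $z'\geqq z$, and, if the test found a member of level $j$, add the midpoint of one such member to $\mathcal X$.
4. Test $F(x)$ for each $x\in\mathcal X$ with $s(F(x))\le\ell+\sigma$. At the first cheap one, return the point $\hat x$ of Lemma 1.

If no round returns a point, evaluate all midpoints of level $j(\varepsilon)$ and return one that minimizes $s\circ F$.

The algorithm uses neither $\theta$ nor $C(F)$. In every round,

$$
\varepsilon/2\le h<\sigma,\qquad j(\sigma)\le j\le j(\varepsilon).
$$

## 4 Complexity results

We begin with correctness.

**Lemma 2.** Algorithm 1 returns an $(\varepsilon,\sigma)$-solution for every $F\in\mathcal F_1$.

*Proof.* The collection $\mathcal B$ always covers $\Omega$, so $\ell\le s^*$. By Lemma 1, a point returned in Step 4 is $\varepsilon$-efficient and has $s(F(\hat x))\le\ell+\sigma$. A point returned by the final grid has $s(F(\hat x))<s^*+\varepsilon$, which implies both requirements. ∎

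Next we bound the work in one round. We use Dilworth's theorem [5]: a finite partially ordered set whose largest antichain has $W$ elements is a union of $W$ chains.

**Lemma 3.** For $F\in\mathcal F_1$, the round with budget $K$ uses $O(Q(K))$ evaluations.

*Proof.* Steps 1 and 2 cost $O(K)$. The final refinement starts from at most $K$ boxes of level $j$, so it costs $O(K(h/\varepsilon)^n)=O(Q(K))$. It remains to bound the tests.

Let $W$ be the size of a largest antichain in the initial set $Z$. The points tested in Step 3 and not refuted form an antichain. Indeed, a later one cannot lie above an earlier one, by the deletion rule, or below it, by minimality. Hence $|\mathcal X|\le W+1$, and these tests and those of Step 4 cost $O((W+1)K)$.

Cover $Z$ by $W$ chains. Within one chain, the trees $\mathcal T_j(z)$ of the refuted points are nested and have at most $K$ members. Since values are stored, all refuted points together cost $O(WK)$.

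Two elements of an antichain cannot agree in $m-1$ coordinates. As $Z$ lies in at most $K$ cubes of side $4\sigma$, this gives $W\lesssim K(\sigma/h)^k$.

For a second estimate, note that $Z$ has $\|\cdot\|_\infty$-diameter at most $5$, and that $s^*-2\sigma\le s(z)\le s^*+\sigma$ on $Z$. Consider the points of $Z$ whose $i$-th coordinate is largest. For them,

$$
z_i=(1+m\rho)s(z)-\rho\sum_{i'}z_{i'}
$$

ranges over an interval of length $O(\beta)$. Dropping one coordinate other than $i$, and summing over $i$, gives $W\lesssim(\beta/h)h^{-(k-1)}$. Both estimates are at least one, so the tests cost

$$
O\big(K\min\{\beta/h^k,\ K(\sigma/h)^k\}\big).
$$

On the other hand, every tested tree lies in $\mathcal S_j(\ell+\sigma)$. By Step 2, this family has $O(\min\{K(\sigma/h)^n,h^{-n}\})$ members. Altogether the tests cost $O(K\Psi_K(h))$. Since $h\ge h_K/2$, this is $O(Q(K))$ by (2.3). ∎

To show that a small budget suffices, we relate certificates to numbers of boxes. For a nonempty finite $S\subset\Omega$, let $G_S$ have the components

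$$
g_i(x)=\max_{p\in S}\big(f_i(p)-\|x-p\|\big).
$$

Then $G_S\in\mathcal F_1$, and it agrees with $F$ on $S$. For one objective, the next lemma is a discrete form of the bounds in [2, 18]. We argue differently, because the maxima defining the $g_i(x)$ may be attained at different points.

**Lemma 4.** There is $c_0=c_0(n,\theta)\ge1$ with the following property. If $F\in\mathcal F_\theta$, $\gamma$ is topical and $\gamma\circ G_S\ge0$ on $\Omega$, then at most $c_0|S|$ boxes, over all levels, satisfy $\gamma(l(B))\le4\tau(B)$.

*Proof.* Put $A_1=5/(1-\theta)$, $A_2=2(A_1+3)+6$ and $A_3=(A_2+6)/(1-\theta)$. Only $O(1)$ boxes have $A_2\tau(B)>1/2$, and we disregard them. Let $B$ be any other box as in the statement, with $x=x_B$ and $\tau=\tau(B)$. Then $\gamma(F(x))\le5\tau$.

Since $f_i(p)\le f_i(x)+\theta\|x-p\|$, every $x'\in\Omega$ satisfies

$$
0\le\gamma(G_S(x'))\le5\tau+\max_{p\in S}\big(\theta\|x-p\|-\|x'-p\|\big). \tag{4.1}
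$$

Taking $x'=x$ gives $\operatorname{dist}(x,S)\le A_1\tau$.

Some vertex of $\Omega$ is at distance at least $1/2$ from $x$, so we may also take $x'$ with $\|x'-x\|=A_2\tau$. The expression maximized in (4.1) is then at most $-6\tau$ whenever $\|x-p\|\le(A_1+3)\tau$ or $\|x-p\|\ge A_3\tau$. Some point of $S$ must therefore lie strictly between these two distances from $x$. Consequently there are $p,q\in S$, both within $A_3\tau$ of $x$, with $\|p-q\|>3\tau$.

Fix a farthest-first ordering $p_1,p_2,\dots$ of $S$ [7]. That is, $p_i$ maximizes the distance $r_i$ to its predecessors, and $r_1=\infty$. The $r_i$ are nonincreasing, and every point of $S$ is within $\tau$ of a point with $r_i>\tau$. Applied to $p$ and $q$, this gives two distinct such points. The later one, $p_i$, satisfies

$$
\tau<r_i\le(2A_3+2)\tau,\qquad\|p_i-x\|\le(A_3+1)\tau .
$$

For a fixed $i$, these conditions allow $O(1)$ levels and $O(1)$ boxes on each level. ∎

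**Theorem 1.** Let $1\le N\le\varepsilon^{-n}$. Algorithm 1 uses $O(Q(N))$ evaluations on every $F\in\mathcal F_\theta$ with $C(F)\le N$. It uses $O(\varepsilon^{-n})$ evaluations on every $F\in\mathcal F_1$.

*Proof.* By Lemma 3 and (2.4), the rounds up to budget $K$ cost $O(Q(K))$ in total. This proves the second assertion.

Let $S$ be a smallest certificate, $\bar x$ its solution and $y=F(\bar x)$. Since $\bar x$ is an $(\varepsilon,\sigma)$-solution for $G_S$, we have $\gamma_y\circ G_S\ge0$. Call $B$ *critical* if $\gamma_y(l(B))\le4\tau(B)$. By Lemma 4 there are at most $c_0N$ critical boxes. We show that a round with $K\ge c_0N$ returns a point.

Because $\ell\le s^*\le s(y)$, each member of $\mathcal S_{j(\sigma)}(\ell+\sigma)$ has $\gamma_y(l(B))\le2\sigma\le4\tau(B)$. Hence the round is not abandoned in Step 2.

*Case 1: $\ell+\sigma<s(y)+2h$.* Every box of level at most $j$ with $s(l(B))\le\ell+h$ has $\gamma_y(l(B))<3h$ and is critical. The values selected in Step 1 are nondecreasing, so all selected boxes are critical. Step 1 therefore stops at level $j$. Then $u=F(x_{B_0})$ has $s(u)=\ell+h\le\ell+\sigma$, and all members of $\mathcal T_j(u)$ are critical. So $u$ is cheap.

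*Case 2: $\ell+\sigma\ge s(y)+2h$.* Every box of level at most $j$ with $l(B)\leqq y+2he$ has $\gamma_y(l(B))\le2h+\varepsilon\le4h$. Hence every $z\leqq y+2he$ is cheap.

Round $y$ up to $z^*\in h\mathbb Z^m$. A box $B$ of level $j(\sigma)$ containing $\bar x$ is listed in Step 2, and $\|z^*-F(x_B)\|_\infty\le2\sigma$. Also $s(z^*)\le s(y)+h\le\ell+\sigma$. Thus $z^*\in Z$.

Since $F(\bar x)\leqq z^*$, the point $z^*$ cannot be refuted. It is therefore deleted on account of some $z\leqq z^*$ that is not refuted. This $z$ is cheap, so its test finds a box of level $j$ and adds a midpoint $x$ to $\mathcal X$. We have $F(x)\leqq z+he\leqq y+2he$. Thus $F(x)$ is cheap and $s(F(x))\le\ell+\sigma$.

In both cases Step 4 returns a point. All rounds performed therefore have $K\le2c_0N$, and the final grid is reached only if $\varepsilon^{-n}<2c_0N$. By (2.4), the total cost is $O(Q(N))$. ∎

## 5 Test problems and lower bounds

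Hiding a small dent in a flat function is the standard device for Lipschitz lower bounds (see, e.g., [2]). Here it is used on two scales. The test problems have many mutually incomparable plateaus, and one plateau contains a well whose bottom is cheap to verify. An algorithm must either find the well or verify a plateau.

Small certificates will come from the following observation.

**Lemma 5.** Let $F\in\mathcal F_1$ and $y=F(\bar x)$. If only $M<\infty$ boxes satisfy $\gamma_y(F(x_B))\le\tau(B)$, then $C(F)\le2+2^nM$.

*Proof.* These are the boxes with $\gamma_y(l(B))\le0$, and they form a family closed under taking parents. Let $S$ consist of $\bar x$ and the midpoints of $\Omega$ and of all children of members. Among these boxes, the nonmembers cover $\Omega$. If $G\in\mathcal F_1$ agrees with $F$ on $S$, then $G\geqq l(B)$ on each such box. Hence $\gamma_y\circ G>0$ on $\Omega$, and by (2.2) the point $\bar x$ is an $(\varepsilon,\sigma)$-solution for $G$. ∎

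### 5.1 Test problems with plateaus

Fix $1\le N\le\varepsilon^{-n}$. In this section $R=R(N)$, $h=h_N$ and $d=\min\{k,n\}$. By (2.3),

$$
Rh^k\le\beta,\qquad R(h/\sigma)^k\le N,\qquad Rh^n\le\sigma^n,\qquad NRh^n\le1. \tag{5.1}
$$

**Lemma 6.** There are numbers $h\le q_i\le a_i\le1$, $i=1,\dots,n$, with $q_1\le\beta$ and $q_i=h$ for $i>d$, such that

$$
\prod_i q_i=Rh^n,\qquad\prod_ia_i=NRh^n,\qquad\prod_i\max\{1,a_i/\sigma\}\le N,\qquad a_1\le N^{1/n}\beta .
$$

*Proof.* If $Rh^d\le\sigma^d$, take $q_1=\dots=q_d=R^{1/d}h$. Otherwise (5.1) gives $d=k<n$ and $\sigma^k<Rh^k\le\beta$. We then choose $q_1\in[\sigma,\beta]$ and $q_2,\dots,q_k\in[\sigma,1]$ with product $Rh^k$. In both cases $\prod_i q_i=Rh^n$ and $\prod_i\max\{1,q_i/\sigma\}\le N$.

Put $a_i=\max\{q_i,\lambda\}$, where $\lambda\in[h,1]$ is chosen by continuity so that $\prod_i a_i=NRh^n$. If $\lambda\le\sigma$, the third product equals $\prod_i\max\{1,q_i/\sigma\}$. If $\lambda>\sigma$, it equals $NR(h/\sigma)^n\le N$. Finally, $\lambda^n\le NRh^n\le N\sigma^n$ gives the bound on $a_1$. ∎

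Set $p_i=\lfloor q_i/h\rfloor$, $b_i=a_i/p_i$ and $\chi=\max\{1,a_1/\beta\}$. Since $ha_i/q_i\le b_i\le 2ha_i/q_i$,

$$
b_i\ge h,\qquad b_1\ge\chi h,\qquad Nh^n\le\prod_ib_i\le2^nNh^n,\qquad\chi\le N^{1/n}. \tag{5.2}
$$

Let $V=\prod_i\{0,b_i,\dots,(p_i-1)b_i\}$, so that $v_i=0$ for $v\in V$ and $i>d$. The *plateaus* are $P_v=v+\prod_i[0,b_i/2]$, and their union $P$ lies in $\prod_i[0,a_i]$.

For $v\in V$ put $t=t(v)=(v_1/\chi,v_2,\dots,v_d)$ and

$$
\Phi(v)=\Big(t_1,\ t_2-1,\dots,t_d-1,\ -\sum_it_i,\dots,-\sum_it_i\Big)^T\in\mathbb R^m .
$$

The last entry occurs $m-d\ge1$ times. If $\rho\le\sigma$, let $z^v=\Phi(v)$ and $\kappa=1/n$. If $\rho>\sigma$, let $z^v=\Phi(v)-s(\Phi(v))e$ and $\kappa=\rho/(1+m\rho)$.

**Lemma 7.** For all $v,v'\in V$:

1. $\|z^v-z^{v'}\|_\infty\le2n\|v-v'\|_\infty$;
2. $|s(z^v)-s(z^{v'})|\le(1+mn)\sigma$;
3. $\max_i(z^v_i-z^{v'}_i)\ge\kappa\|t(v)-t(v')\|_\infty$.

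*Proof.* In the maximum norm, $\Phi$ is $n$-Lipschitz and $s$ is $1$-Lipschitz. This gives 1).

Put $\delta=\|t(v)-t(v')\|_\infty$. The first $d+1$ entries of $\Phi(v)-\Phi(v')$ sum to zero, and one of them has modulus $\delta$. So the largest entry is at least $\delta/d$, and it exceeds the smallest by at least $\delta$.

Suppose $\rho\le\sigma$. Then 3) follows at once. The largest entry of $\Phi(v)$ is $t_1\in[0,\beta]=[0,\sigma]$, and the sum of its entries varies by at most $mn$. This gives 2).

Suppose $\rho>\sigma$. Then $s(z^v)=0$ for all $v$, which gives 2). Let $\Delta=z^v-z^{v'}$ and $M=\max_i\Delta_i$. Since $s$ is subadditive,

$$
0\le s(\Delta)=M-\kappa\sum_i(M-\Delta_i)\le M-\kappa\delta. \qquad∎
$$

For $x\in P_v$ and $x'\in P_{v'}$ we have $\|v-v'\|_\infty\le2\|x-x'\|_\infty$. The map equal to $z^v$ on $P_v$ is therefore $4n$-Lipschitz in the maximum norm. By McShane's theorem [10], each component extends to $\Omega$ with the same constant. Call the extension $E$, and set

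$$
\mu=\frac{\theta}{10mn^2},\qquad F_0(x)=\mu\big(E(x)+(4n+1)\operatorname{dist}_\infty(x,P)\,e\big).
$$

Then $F_0=\mu z^v$ on $P_v$. If $P_v$ is a plateau nearest to $x$ in the maximum norm, then

$$
F_0(x)\geqq\mu z^v+\mu\operatorname{dist}_\infty(x,P)\,e. \tag{5.3}
$$

Since $\mu(8n+2)\sqrt n\le\theta$, the map $F_0-\psi e$ lies in $\mathcal F_\theta$ whenever $\psi$ is $\mu$-Lipschitz in the maximum norm.

In each plateau, place $\prod_i\lfloor b_i/h\rfloor$ cubes of side $h/2$ with disjoint interiors. The set $\mathcal W$ of all their centres has at least $\prod_i a_i/(2h)=2^{-n}NR$ elements. The test problems are

$$
F_w(x)=F_0(x)-\mu\big(h/4-\|x-w\|_\infty\big)_+e,\qquad w\in\mathcal W .
$$

**Lemma 8.** We have $C(F_w)\lesssim N+N^{1/n}\log(2/\varepsilon)$. If $\rho>\sigma$, the constant also depends on $\rho$.

*Proof.* Let $w\in P_{v'}$ and $y=F_w(w)=\mu(z^{v'}-\frac h4e)$. Let $x$ have nearest plateau $P_v$, at distance $D$. By (5.3) and Lemma 7,

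$$
\max_i\,(F_w(x)-y)_i+\varepsilon\ \ge\ \varepsilon+\mu\big(\kappa\|t(v)-t(v')\|_\infty+D+\min\{h/4,\|x-w\|_\infty\}\big), \tag{5.4}
$$

$$
s(F_w(x))-s(y)+\sigma\ \ge\ \sigma/2+\mu D. \tag{5.5}
$$

By Lemma 5, it suffices to count the boxes, with midpoint $x$ and radius $\tau$, for which one of the right-hand sides is at most $\tau$. Only $O(\log(2/\varepsilon))$ levels can occur.

For (5.5) we need $\tau\ge\sigma/2$ and $D\le\tau/\mu$. One level then contributes $O(\prod_i(1+a_i/\tau))$ boxes. When this product is expanded, each nonconstant term gives a geometric series over the levels. By Lemma 6, the total is $O(N+\log(2/\varepsilon))$.

For (5.4) with $\tau<\mu h/4$, we need $\|x-w\|_\infty\le\tau/\mu$. This leaves $O(1)$ boxes per level.

For (5.4) with $\tau\ge\mu h/4$, we need $D\le\tau/\mu$ and $\|t(v)-t(v')\|_\infty\le\tau/(\mu\kappa)$. Hence $|x_1-w_1|\lesssim b_1+\chi\tau$ and $|x_i-w_i|\lesssim b_i+\tau$ for $i\ge2$, with constants depending on $\kappa$. One level contributes

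$$
O\Big((\chi+b_1/\tau)\prod_{i\ge2}(1+b_i/\tau)\Big)
$$

boxes. Summing as before and using (5.2), we obtain

$$
O\Big(\chi\log(2/\varepsilon)+\prod_i(b_i/h)\Big)=O\big(N^{1/n}\log(2/\varepsilon)+N\big). \qquad∎
$$

### 5.2 The lower bound

The bound holds even for algorithms that ignore the region of interest and are allowed a larger tolerance than the certificate.

**Theorem 2.** Let $1\le N\le\varepsilon^{-n}$ and $\alpha\ge1$. Suppose that a randomized algorithm returns an $\alpha\varepsilon$-efficient point with probability at least $2/3$ on every $F\in\mathcal F_\theta$. Then, for some $w\in\mathcal W$, it makes more than

$$
\tfrac1{12}\,(\mu/8\alpha)^n\,Q(N)
$$

evaluations on $F_w$ with probability at least $1/2$.

*Proof.* Put $\pi=(8\alpha/\mu)^n/(NR)$ and $T=1/(12\pi)$. Let $w$ be uniform in $\mathcal W$ and $\xi$ uniform in $\prod_i[0,b_i/2]$. Define

$$
H_\xi(x)=F_0(x)-\big(2\alpha\varepsilon-\mu\operatorname{dist}_\infty(x,\xi+V)\big)_+e .
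$$

This map lies in $\mathcal F_\theta$, and $H_\xi(v+\xi)=\mu z^v-2\alpha\varepsilon e$ for every $v\in V$. By (5.3), no point $x$ with $H_\xi(x)=F_0(x)$ is $\alpha\varepsilon$-efficient for $H_\xi$.

Fix $x\in\Omega$. If $H_\xi(x)\ne F_0(x)$, then each $x_i-\xi_i$ is within $2\alpha\varepsilon/\mu$ of $b_i\mathbb Z$. By (5.2) and (2.3),

$$
\Pr[H_\xi(x)\ne F_0(x)]\le\prod_i\frac{8\alpha\varepsilon}{\mu b_i}\le\pi .
$$

The wells have disjoint interiors, so also $\Pr[F_w(x)\ne F_0(x)]\le1/|\mathcal W|\le\pi$.

Now fix the internal randomness of the algorithm, and consider its first $\lfloor T\rfloor$ queries on $F_0$, or all of them if there are fewer. With probability at least $11/12$, the map $H_\xi$ agrees with $F_0$ at all these points. The same holds for $F_w$.

Let $p$ be the probability that the algorithm stops on $F_0$ within $T$ evaluations. The returned point is one of the queries, so the algorithm fails on $H_\xi$ with probability at least $11p/12$. Hence $p\le4/11$. It therefore makes more than $T$ evaluations on $F_w$ with probability at least $\frac7{11}\cdot\frac{11}{12}>\frac12$. Some fixed $w$ attains this average. ∎

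We can now combine the two theorems. In the next statement, the upper bounds are attained by Algorithm 1. The lower bounds hold for the expected cost of every randomized algorithm that returns an $(\varepsilon,\sigma)$-solution with probability at least $2/3$ on each $F\in\mathcal F_\theta$.

**Theorem 3.** The following hold with constants depending only on $n,m,\theta$ if $\rho\le\sigma$, and also on $\rho$ if $\rho>\sigma$.

1. Let $n\ge2$. There is a constant $c$ such that, for $c\log^2(2/\varepsilon)\le N\le\varepsilon^{-n}$, the optimal worst-case cost on $\{F\in\mathcal F_\theta:C(F)\le N\}$ is $\asymp Q(N)$.
2. Every algorithm has cost $\gtrsim(\sigma/\varepsilon)^{nd/(n+d)}$ on some $F\in\mathcal F_\theta$ with $C(F)\lesssim\log(2/\varepsilon)$.
3. Put
$$
R^*=\min\big\{(\beta/\varepsilon^k)^{n/(n+k)},\ (\sigma/\varepsilon)^{n/2}\big\}.
$$
The best attainable value of $\sup_{F\in\mathcal F_\theta}\operatorname{cost}(F)/C(F)$ is $\asymp R^*$ if $m\le n$. If $m>n$, it lies between constant multiples of $R^*/\log(2/\varepsilon)$ and $R^*$.

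*Proof.* 1) The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $N'=N/c\ge\log^2(2/\varepsilon)$. Since $n\ge2$, Lemma 8 gives $C(F_w)\lesssim N'$, so $C(F_w)\le N$ if $c$ is large enough. By (2.4), $Q(N')\asymp Q(N)$.

2) Apply Theorem 2 and Lemma 8 with $N=1$. Since $\beta\ge\sigma^k$ and $\sigma\le1$, we have $Q(1)=(\sigma/\varepsilon)^{nd/(n+d)}$.

3) The upper bound follows from the two assertions of Theorem 1, as $R(N)\le R^*$ and $R^*\ge1$. If $m>n$, then $R^*=(\sigma/\varepsilon)^{n/2}$, and 2) gives the lower bound.

Let $m\le n$, so that $k<n$. Choose $N=\varepsilon^{-n}/(R^*)^2$ and $t=\varepsilon(R^*)^{1/n}$. From $R^*\le\varepsilon^{-nk/(n+k)}$ we obtain

$$
N\ge\varepsilon^{-n(n-k)/(n+k)}\ge(t/\varepsilon)^{n-k}.
$$

Since $t^2\le\sigma\varepsilon$, it follows that $N(\sigma/t)^k\ge(t/\varepsilon)^n=R^*$. The first and third terms of $\Psi_N(t)$ are at least $R^*$ by the definition of $R^*$, and the fourth equals $R^*$. Hence $R(N)=R^*$.

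The same display shows that $N\gtrsim\log^2(2/\varepsilon)$, so $C(F_w)\lesssim N$ by Lemma 8. Theorem 2 now gives the ratio $\gtrsim R^*$. ∎

### 5.3 Comparison with RBB

By the *core of RBB* we mean the algorithm of [15] without its evolutionary search and adaptive normalization, and with $n$ successive bisections performed at once. On each level it evaluates all current midpoints. It discards $B$ if the image $u$ of one of them satisfies

$$
s(u)<s(l(B))-\sigma\qquad\text{or}\qquad u\le l(B).
$$

It subdivides the other boxes and stops at level $j(\varepsilon)$.

Neither condition removes a box containing a Pareto solution $x$ with $s(F(x))\le s^*+\sigma$. Some Pareto solution minimizes $s\circ F$, so every retained box satisfies

$$
s(l(B))\le s^*+\sigma+\tau(B). \tag{5.6}
$$

**Proposition 1.** Let $1\le N\le\varepsilon^{-n}$. The core of RBB uses $O(Q_0(N))$ evaluations on every $F\in\mathcal F_\theta$ with $C(F)\le N$. It uses $\gtrsim Q_0(N)$ evaluations on some $F\in\mathcal F_\theta$ with $C(F)\lesssim N+\log(2/\varepsilon)$.

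*Proof.* By (5.6), retained boxes with $\tau(B)\ge\sigma$ are critical in the sense of the proof of Theorem 1. So $O(N)$ boxes are generated up to level $j(\sigma)$. Counting their descendants, or else all boxes up to level $j(\varepsilon)$, gives the upper bound.

For the lower bound, put $a=\min\{1,N^{1/n}\sigma\}$, $D(x)=\operatorname{dist}_\infty(x,[0,a]^n)$ and

$$
F(x)=\mu D(x)e+\mu\big(\sigma/2-\|x\|_\infty\big)_+(-1,1,0,\dots,0)^T .
$$

Then $F\in\mathcal F_\theta$, and both $\sum_if_i$ and $s\circ F$ are nonnegative. Thus the points where $F=0$ are Pareto solutions that minimize $s\circ F$. They fill a volume of at least $a^n/2$, so the last level has $\gtrsim(a/\varepsilon)^n=Q_0(N)$ boxes.

With $y=F(0)$ we have

$$
f_1(x)-y_1=\mu\big(D(x)+\min\{\sigma/2,\|x\|_\infty\}\big),\qquad s(F(x))-s(y)+\sigma\ge\sigma/2+\mu D(x).
$$

The boxes counted in Lemma 5 therefore have $\tau\ge\varepsilon/2$. One level has $O(1)$ of them if $\tau<\mu\sigma/2$, and $O((1+a/\tau)^n)$ otherwise. Their total number is $O(N+\log(2/\varepsilon))$. ∎

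RBB also delivers a picture of the whole region, and for that purpose it cannot be improved by more than a constant. Call a finite set $S$ a *covering certificate* if the following holds for every $G\in\mathcal F_1$ that agrees with $F$ on $S$: whenever $s(G(x))\le\min s\circ G+\sigma$, some $p\in S$ has $F(p)\leqq G(x)+\varepsilon e$. The points evaluated by the core of RBB form such a set, because every Pareto solution of the region stays covered down to level $j(\varepsilon)$.

**Proposition 2.** If $S$ is a covering certificate for $F\in\mathcal F_\theta$, then the core of RBB uses $O(|S|)$ evaluations on $F$.

*Proof.* Applying the definition to a minimizer of $s\circ G_S$ gives $\min s\circ G_S\ge s^*-\varepsilon$. Hence $\gamma\circ G_S\ge0$ for the topical function

$$
\gamma(z)=\varepsilon+\max\Big\{s(z)-s^*-\sigma,\ \max_{p\in S}\min_i\big(z_i-f_i(p)\big)\Big\}.
$$

Let $B$ be a subdivided box, so that $\tau=\tau(B)\ge\varepsilon$. Suppose that $F(p)+\tau e<l(B)$ for some $p\in S$. By (5.6), $s(F(p))\le s^*+\sigma$. A Pareto solution weakly dominating $p$ then lies in a current box, and the image $u$ of its midpoint satisfies $u\leqq F(p)+\tau e<l(B)$. Thus $B$ would have been discarded.

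Together with (5.6), this shows that $\gamma(l(B))\le\varepsilon+\tau\le2\tau$. Lemma 4 completes the proof. ∎

## 6 Conclusion

For Lipschitz problems with a fixed margin, finding and verifying an approximate solution cost the same up to a constant when there is one objective. The same is true when a whole region of interest must be covered. It fails when any one $\varepsilon$-efficient solution of the region is acceptable. In the range of Theorem 3, the optimal overhead is then the quantity $R(N)$ of (1.1). This is at most the square root of the overhead of the core of RBB, and it is attained by testing trial reference points at an intermediate precision.

The results count evaluations in fixed dimension, for box constraints and uniform weights. Logarithmic gaps remain for $n=1$, for very small certificates, and in Theorem 3(3) when $m>n$. We have not determined how the constants in the lower bound depend on $\rho$ when $\rho>\sigma$.
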